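\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathcal{P}}
\DeclareMathOperator{\Supp}{Supp}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\title{Global convergence rates for two-layer neural networks trained on the high-dimensional Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the Wasserstein gradient curve with which Dus and Ehrlacher train an infinitely wide two-layer network on the Poisson--Neumann problem. They showed that the limit of the curve is optimal, assuming that a limit exists. We remove this assumption, and obtain a rate, at the price of an arbitrarily small change of the initial measure. For every $L^2$ source, every admissible initial measure and every $\varepsilon>0$, a fraction $\varepsilon$ of the initial mass can be redistributed within the same support so that the unmodified dynamics converges to the solution in $H^1$. Up to an approximation term and a logarithm, the squared error is $O(\varepsilon^{-5/4}t^{-1/4})$, with a constant polynomial in the dimension. The same estimate holds for networks of polynomial width, so that polynomial time and width suffice for Barron sources. The redistribution depends on the source and comes from a fixed point theorem. Without any change of the initial measure, we bound the error in terms of the growth of the output weights, and we show that weak convergence of the represented functions is enough for global optimality.
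\end{abstract}

\section{Introduction}

\subsection{Literature review}

Neural networks are used as trial functions for elliptic equations in dimensions where meshes are out of reach, for instance in the deep Ritz method~\cite{EYu}. To justify such a scheme, one must show that a network of moderate size approximates the solution, and also that training finds such a network.

The first point is well understood for the Poisson equation on the cube. Barron~\cite{Barron} identified a class of functions that two-layer networks approximate at a dimension-free rate, and Lu, Lu and Wang~\cite{LLW} proved that the solution lies in a class of this type whenever the source does. The second point was addressed by Dus and Ehrlacher~\cite{DE}. Following Chizat and Bach~\cite{CB}, they describe training by a gradient curve $\mu(t)$ of probability measures on the parameters. Their main result~\cite[Theorem 7]{DE} says that if the initial support is large enough, and if $\mu(t)$ converges in the Wasserstein space, then the limit minimizes the energy. Three questions remain.

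\begin{itemize}
\item Can one do without the convergence assumption?

It is already present in~\cite{CB}, and it is still needed in the recent extension of Petit, Poon and Peyr\'e~\cite{PPP}. For ReLU networks, Wojtowytsch~\cite{Woj} weakened it to the convergence of the velocity potential, under a Morse--Sard condition. For the Poisson equation the assumption is severe: we shall see that it fails whenever the source is not $C^\infty$.

\item How fast does the error decay?

Global rates are known for modified dynamics. Wei, Lee, Liu and Ma~\cite{WLLM} obtain polynomial time for homogeneous networks by injecting fresh neurons throughout training. Other modifications use birth and death of neurons~\cite{RJBV} or Langevin noise~\cite{Chizat,NWS}. For the unmodified dynamics and an infinite-dimensional class of targets, Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} proved polynomial rates for ReLU networks on the sphere. Their result is local, in that the initial loss must be small. There are also many results in the lazy regime~\cite{COB}, which corresponds to another scaling where the inner weights hardly move.

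\item How many neurons are needed?

The comparison between finite and infinite width in~\cite{DE} rests on a Gr\"onwall estimate, which deteriorates at least exponentially in time. Polynomial widths have been obtained for special targets of single-index type~\cite{MHDGM,GWB}. Glasgow and Bruna~\cite{GB} give bounds that are uniform in time, assuming a decay rate for the infinite-width loss.
\end{itemize}

We answer the three questions for the dynamics of~\cite{DE}, after an arbitrarily small modification of the initial measure. No noise, penalty or resampling is added, the initial error need not be small, and the initial output weights are not enlarged. They may all be zero.

The idea is the following. The energy identity bounds the action $\int|\dot\theta|^2dt$ of the neurons on average, but exceptional neurons may have a much larger action. We place the available mass on the neurons of largest action. As this changes the dynamics, it is a fixed point problem, which we solve with Nash's map~\cite{Nash}. At a fixed point, \emph{every} neuron has a controlled action. On the other hand, by the topological argument of~\cite{CB,DE}, some neuron is located at each time where the correlation with the error is largest. We show that this neuron must spend a large action, either in the near future or in the recent past, unless the network itself moves quickly. A related alternative is used in~\cite{WLLM} for the injected neurons. Fast motion of the network is then excluded by differentiating the energy twice.

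Section~\ref{sec:prelim} fixes the framework and states the results. They are proved in Section~\ref{sec:curve}, and Section~\ref{sec:conclusion} lists what is left open.

\medskip

\underline{\textbf{Notation}}: $|\cdot|$ is the Euclidean norm, $S^{d-1}$ the unit sphere of $\R^d$, and $y_+=\max(y,0)$. The set $\Prob(K)$ of probability measures on a compact set $K$ carries the Wasserstein distance $W_2$, for which it is compact. The simplex of probability vectors of $\R^l$ is $\Delta_l$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

Let $\Omega\subset(0,1)^d$ be a connected open set with Lipschitz boundary. The case treated in~\cite{DE} is the full cube. Given $f\in L^2(\Omega)$ with zero mean, let $u^\star$ be the weak solution with zero mean of
\begin{equation}\label{eq:poisson}
-\Delta u^\star=f\ \text{ in }\Omega,\qquad \partial_nu^\star=0\ \text{ on }\partial\Omega .
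\end{equation}
We equip $H^1(\Omega)$ with the scalar product
$$
\langle u,v\rangle:=\int_\Omega\nabla u\cdot\nabla v\,dx+\int_\Omega u\,dx\int_\Omega v\,dx .
$$
Its norm $\|\cdot\|$ is equivalent to the usual one and satisfies $\|u\|\le\|u\|_{H^1}$. On the cube, $\|u\|_{H^1}^2\le(1+\pi^{-2})\|u\|^2$ in every dimension. The energy $\E(u):=\frac12\|u\|^2-\int_\Omega fu\,dx$ satisfies
$$
\E(u)-\E(u^\star)=\tfrac12\|u-u^\star\|^2 .
$$

\subsection{Activation function}

We keep the activation of~\cite{DE}. Let $\rho$ be the probability density on $(-1,1)$ proportional to $\exp(-\frac12\tan^2(\frac\pi2y))$. For $\tau\ge1$, let $\sigma_\tau$ be the convolution of $y\mapsto y_+$ with $\tau\rho(\tau\,\cdot)$, and
$$
\sigma_{H,\tau}(y):=\sigma_\tau(y+1)-\sigma_\tau(2y)+\sigma_\tau(y-1).
$$
This is a nonzero $C^\infty$ function supported in $[-2,2]$, which regularizes the hat $\sigma_H(y):=(1-|y|)_+$. With $C_0$ denoting universal constants, one has~\cite[Section 2.2]{DE}
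\begin{equation}\label{eq:sigma}
\|\sigma_{H,\tau}^{(j)}\|_{L^\infty(\R)}\le C_0\tau^{(j-1)_+}\quad(0\le j\le3),\qquad
\|\sigma_{H,\tau}-\sigma_H\|_{H^1(\R)}\le C_0\tau^{-1/2}.
\end{equation}
Set $R:=\sqrt d+2$ and $M:=S^{d-1}\times[-R,R]$. For $\omega=(w,b)$, define
$$
\varphi(\omega):=\big(x\mapsto\sigma_{H,\tau}(w\cdot x+b)\big)\in H^1(\Omega).
$$
The map $\varphi$ is smooth on $S^{d-1}\times\R$, and it vanishes with all its derivatives where $|b|\ge R$. Gradients and Hessians in the parameters are always Riemannian. Along a unit speed geodesic, the first two derivatives of $w$ have norm at most $1$, and those of $w\cdot x+b$ are at most $\sqrt d+1$. By~\eqref{eq:sigma}, there is thus $\kappa\in[1,C_0d\tau^2]$ such that for all $g\in H^1(\Omega)$, the function $\psi=\langle g,\varphi(\cdot)\rangle$ satisfies
\begin{equation}\label{eq:kappa}
|\psi|,\ |\nabla\psi|,\ |\nabla^2\psi|_{\rm op}\le\kappa\|g\|\quad\text{on }M .
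\end{equation}

\subsection{Approximation of the solution}

\begin{definition}
For $B\ge0$ and $Z\subset M$, let $\F_Z(B)$ be the set of finite sums $\beta_0+\sum_{i\ge1}\beta_i\varphi(\omega^i)$ with $\omega^i\in Z$ and $\sum_{i\ge0}|\beta_i|\le B$. The approximation error is
$$
\A(B):=\inf\{\|v-u^\star\|:v\in\F_M(B)\}.
$$
\end{definition}

The set $\F_M(B)$ is convex. Its closure therefore contains $\beta_0+\int_M\varphi\,d\beta$ for every signed measure $\beta$ with $|\beta_0|+|\beta|(M)\le B$.

When $\Omega=(0,1)^d$, we call $f$ a Barron source if
$$
f(x)=\sum_{k\in\N^d\setminus\{0\}}f_k\prod_{i=1}^d\cos(\pi k_ix_i),\qquad\|f\|_{\mathcal B}:=\sum_k|f_k|<\infty .
$$
The next lemma uses standard arguments, in the spirit of~\cite{Barron,LLW}.

\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[(i)] $\A(B)\to0$ as $B\to\infty$. If $u^\star$ is a trigonometric polynomial, then $\A(B)=0$ for some $B$.
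\item[(ii)] For a Barron source on the cube, $\|u^\star\|\le\|f\|_{\mathcal B}$ and
$\A(7d^{3/2}\|f\|_{\mathcal B})\le C_0\,d^{7/4}\|f\|_{\mathcal B}\,\tau^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Fourier transform $\hat\sigma$ of $\sigma_{H,\tau}$ is entire and not identically zero, and on $\Omega$
$$
\int_{-R}^R\varphi(w,b)e^{-i\lambda b}\,db=\hat\sigma(\lambda)e^{i\lambda w\cdot x}.
$$
Given $\lambda\in\R$, differentiate this identity $j$ times in $\lambda$, where $j\ge0$ is the order of vanishing of $\hat\sigma$ at $\lambda$. The right-hand side becomes a nonzero multiple of $e^{i\lambda w\cdot x}$. Hence every real trigonometric polynomial lies in the closure of some $\F_M(B)$. These polynomials are dense in $H^1(\Omega)$, as one sees by extending a function to a compactly supported element of $H^1(\R^d)$ and expanding it in Fourier series on a large cube.

(ii) The cosine coefficients of $u^\star$ are $f_k/(\pi|k|)^2$, which gives the first bound. Each product of cosines is an average of functions $\cos(\lambda w\cdot x)$ with $\lambda=\pi|k|$ and $|w|=1$. Let $n_d:=\lceil\sqrt d\rceil$. For $|y|\le\sqrt d$ and $z\le n_d$,
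$$
\frac{\cos(\lambda y)}{\lambda^2}=\frac1{\lambda^2}-\int_0^{\sqrt d}\cos(\lambda s)\big[(y-s)_++(-y-s)_+\big]ds,\qquad z_+=\sum_{n=1}^{n_d}n\,\sigma_H(z-n).
$$
As $\sqrt d\,n_d(n_d+1)\le6d^{3/2}$, the function $u^\star$ is a superposition of the constant $1$ and of functions $\sigma_H(w\cdot x+b)$, with total weight at most $7d^{3/2}\|f\|_{\mathcal B}$. Terms with $|b|>R$ vanish on $\Omega$ and can be dropped. For $x$ uniform in the cube, the density of $w\cdot x$ is at most $1/\max_i|w_i|\le\sqrt d$. By~\eqref{eq:sigma}, replacing $\sigma_H$ by $\sigma_{H,\tau}$ therefore costs at most $C_0d^{1/4}\tau^{-1/2}$ per unit weight.
\end{proof}

\subsection{Infinite width networks}

A neuron is a point $\theta=(c,a,\omega)$ of $\Theta:=\R\times\R\times M$, and it represents the function $\Phi(\theta):=c+a\varphi(\omega)$. We call $c$ and $a$ its output weights. We fix $r\ge0$ and take all initial measures on the compact set
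$$
K:=\{\theta\in\Theta:|c|+|a|\le r\}.
$$
The gradient curve issued from $\mu_0\in\Prob(K)$ is $\mu(t):=\chi_t\#\mu_0$, where $\chi_t:K\to\Theta$ solves
\begin{equation}\label{eq:flow}
\partial_t\chi_t=-\nabla\phi_t(\chi_t),\quad\chi_0=\mathrm{id},\qquad
\phi_t(\theta):=\langle u_t-u^\star,\Phi(\theta)\rangle,\qquad u_t:=\int_K\Phi(\chi_t)\,d\mu_0 .
\end{equation}
This is the curve of~\cite[Theorem 5]{DE}, written along its characteristics. If $\mu_0$ is the empirical measure of $m$ neurons, then~\eqref{eq:flow} is the usual training of a network of width $m$:
\begin{equation}\label{eq:finite}
\dot\theta^i=-m\nabla_{\theta^i}\,\E\Big(\frac1m\sum_{j=1}^m\Phi(\theta^j)\Big),\qquad1\le i\le m .
\end{equation}

To follow the dependence on the data, we set
$$
P:=2+d+\tau+r+\|u^\star\| .
$$
From now on, \emph{$C$ denotes a constant of the form $P^q$ with a universal exponent $q$}, and $X\lesssim Y$ means $X\le CY$. For example, $\kappa\lesssim1$.

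\subsection{Main results}

\subsubsection{Well-posedness}

We need the following routine complement to the existence theory of~\cite{DE}.

\begin{proposition}\label{prop:wp}
For every $\mu_0\in\Prob(K)$, system~\eqref{eq:flow} has a unique global solution, which is smooth in time. For every $T>0$, the maps $\mu_0\mapsto\chi\in C^1([0,T];C(K;\R^{d+3}))$ and $\mu_0\mapsto u\in C([0,T];H^1(\Omega))$ are continuous.
\end{proposition}

\subsubsection{Convergence}

The support condition is the one of~\cite{DE}.

\begin{hypothesis}\label{hyp}
The support of $\mu_0$ contains $\Sigma:=\{0\}\times\{0\}\times M$.
\end{hypothesis}

Our main result makes no assumption on the long time behaviour of the curve.

\begin{theorem}\label{thm:main}
Let $\mu_0\in\Prob(K)$ satisfy Hypothesis~\ref{hyp} and let $\varepsilon\in(0,1)$. There exists $\varrho\in L^1(\mu_0)$, with $\varrho\ge1-\varepsilon$ and $\int\varrho\,d\mu_0=1$, such that the gradient curve issued from $\varrho\mu_0$ satisfies, for all $t\ge0$ and all $B\ge1$,
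\begin{equation}\label{eq:rate}
\|u_t-u^\star\|^2\le2\A(B)^2+C\,\frac{B^3}{\varepsilon^{5/4}}\,\frac{\log^{5/2}(3+t)}{(1+t)^{1/4}} .
\end{equation}
In particular, $u_t\to u^\star$ in $H^1(\Omega)$.
\end{theorem}

The measures $\mu_0$ and $\varrho\mu_0$ have the same null sets, and $\|\varrho-1\|_{L^1(\mu_0)}\le2\varepsilon$. The constant $C$ depends on $\mu_0$ only through $r$. In particular, no lower bound on a density is required. When $u^\star$ is a trigonometric polynomial, as in all the experiments of~\cite{DE}, the first term vanishes for a fixed $B$, and the energy gap is $O(t^{-1/4}\log^{5/2}t)$.

\begin{remark}\label{rem:converse}
An approximation term is unavoidable. As observed in~\cite{WE}, the energy identity limits the growth of the weights. Here it gives $\int(|c|+|a|)\,d\mu(t)\le C\sqrt{1+t}$, so that every gradient curve satisfies $\|u_t-u^\star\|\ge\A(C\sqrt{1+t})$. Conversely, if $\A(B)=O(B^{-s})$, the choice $B=(1+t)^{1/(12+8s)}$ in~\eqref{eq:rate} gives a squared error $O(t^{-s/(6+4s)}\log^{5/2}t)$. Thus the curves of Theorem~\ref{thm:main} converge at an algebraic rate as soon as one curve with compactly supported initial measure does.
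\end{remark}

\subsubsection{Link with finite networks}

The same estimate holds at polynomial width, and Hypothesis~\ref{hyp} is then not needed.

\begin{theorem}\label{thm:finite}
Let $\mu_0$ be the empirical measure of $m_0$ arbitrary points of $K$. Let $\varepsilon\in(0,1)$, $B\ge1$, $t\ge0$, and let
$$
m\ge12\,\varepsilon^{-1}m_0(1+t)^7
$$
be an integer. There exist $m$ points of $K$, with empirical measure $\tilde\mu_0\ge(1-\varepsilon)\mu_0$, such that the network trained by~\eqref{eq:finite} from these points satisfies~\eqref{eq:rate} at time $t$.
\end{theorem}

In other words, one replicates the neurons of any given network and chooses the initial position of a fraction $\varepsilon$ of the neurons. For Barron sources, neither the time nor the width suffers from the curse of dimension.

\begin{corollary}\label{cor:barron}
Let $f$ be a Barron source on the cube and let $\zeta,\varepsilon\in(0,1)$. One can choose $\tau$, $B$ and $t$, bounded by a universal polynomial in $d$, $r$, $\|f\|_{\mathcal B}$, $1/\varepsilon$ and $1/\zeta$, such that the networks of Theorems~\ref{thm:main} and~\ref{thm:finite} satisfy $\|u_s-u^\star\|_{H^1}\le\zeta$ for all $s\ge t$. The ratio $m/m_0$ required in Theorem~\ref{thm:finite} is bounded by such a polynomial as well.
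\end{corollary}

\begin{proof}
Take $B=1+7d^{3/2}\|f\|_{\mathcal B}$ and $\tau=1+C_0d^{7/2}\|f\|_{\mathcal B}^2\zeta^{-2}$ with $C_0$ large. By Lemma~\ref{lem:approx}, $2\A(B)^2\le\zeta^2/4$ and $P$ is polynomially bounded. The second term of~\eqref{eq:rate} is then at most $\zeta^2/4$ for a polynomially bounded $t$. The energy does not increase afterwards.
\end{proof}

\subsubsection{Unmodified initial measures}

The last theorem applies to every measure satisfying Hypothesis~\ref{hyp}. Let
$$
\alpha(t):=1+\max\{|a|:(c,a,\omega)\in\Supp\mu(s),\ 0\le s\le t\}.
$$

\begin{theorem}\label{thm:all}
Let $\mu_0\in\Prob(K)$ satisfy Hypothesis~\ref{hyp}, and consider the curve issued from $\mu_0$.
\begin{itemize}
\item[(i)] For all $t\ge1$ and $B\ge1$,
$$
\|u_t-u^\star\|^2\le\A(B)^2+CB\Big(\frac{\alpha(t)^3}{t}\Big)^{1/4}.
$$
In particular, $u_t\to u^\star$ in $H^1(\Omega)$ if $\liminf_{t\to\infty}t^{-1/3}\alpha(t)=0$.
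\item[(ii)] If $u_t$ has a weak limit in $H^1(\Omega)$, then $u_t\to u^\star$ strongly.
\end{itemize}
\end{theorem}

Item (ii) is the counterpart, for this activation, of the criterion of Wojtowytsch~\cite{Woj}.

\begin{remark}
Item (ii) contains~\cite[Theorem 7]{DE}. Indeed, $\Phi$ is continuous with linear growth. If $\mu(t)\to\mu^\star$ for $W_2$, then $u_t$ converges weakly to $\int\Phi\,d\mu^\star$, which must be $u^\star$. Since $\int|a|\,d\mu^\star<\infty$, this function is $C^\infty$, and so is $f$. Hence, under Hypothesis~\ref{hyp}, the curve never converges for $W_2$ when the source is not smooth. Theorem~\ref{thm:main} covers all sources in $L^2(\Omega)$.
\end{remark}

\section{Gradient curve}\label{sec:curve}

Throughout this section we write
$$
e_t:=u_t-u^\star,\qquad\bar e_t:=\langle e_t,1\rangle,\qquad\psi_t(\omega):=\langle e_t,\varphi(\omega)\rangle ,
$$
so that $\phi_t(\theta)=c\,\bar e_t+a\,\psi_t(\omega)$. The trajectory $\chi_t(\theta)$ of $\theta\in K$ is denoted by $\theta_t=(c_t,a_t,\omega_t)$, and we write $a_t(\theta)$, $\omega_t(\theta)$ when the starting point matters. It solves
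\begin{equation}\label{eq:char}
\dot c_t=-\bar e_t,\qquad\dot a_t=-\psi_t(\omega_t),\qquad\dot\omega_t=-a_t\nabla\psi_t(\omega_t).
\end{equation}
The energy gap and the dissipation are
$$
L(t):=\tfrac12\|e_t\|^2,\qquad D(t):=\int_K|\dot\theta_t|^2\,d\mu_0\ \ge\ \bar e_t^{\,2}.
$$

\subsection{Well-posedness}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Extend $\Phi$ to $\R^{d+3}$ by the same formula, and extend the Riemannian gradient by applying $I-ww^T$ to the $w$ component of the Euclidean gradient. Then~\eqref{eq:flow} is a differential equation in the Banach space $C(K;\R^{d+3})$. Its right-hand side is smooth, and Lipschitz on bounded sets, so it has a unique maximal solution, smooth in time. The vector field is tangent to $\{|w|=1\}$ and its $\omega$ component vanishes where $|w|=1$ and $|b|=R$. Hence trajectories stay in $\Theta$.

Since $\dot u_t=\int d\Phi(\theta_t)[\dot\theta_t]\,d\mu_0$, we have the energy identity
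\begin{equation}\label{eq:energy}
\dot L(t)=\langle e_t,\dot u_t\rangle=\int_K\nabla\phi_t(\theta_t)\cdot\dot\theta_t\,d\mu_0=-D(t).
\end{equation}
Together with~\eqref{eq:kappa} and~\eqref{eq:char}, it gives, for all $\theta\in K$,
\begin{equation}\label{eq:crude}
\|e_t\|\le\|e_0\|\lesssim1,\qquad|c_t|+|a_t|+|\dot\theta_t|\lesssim1+t .
\end{equation}
The solution is therefore global.

By Gr\"onwall's lemma, $\Phi\circ\chi_t$ is Lipschitz on $K$, uniformly in $t\le T$ and in $\mu_0$. For a second initial measure $\mu_0'$, we deduce
$$
\|u_t-u_t'\|\le C_T\big(\|\chi_t-\chi_t'\|_\infty+W_2(\mu_0,\mu_0')\big),\qquad
\|\partial_t(\chi_t-\chi_t')\|_\infty\le C_T\big(\|\chi_t-\chi_t'\|_\infty+\|u_t-u_t'\|\big),
$$
where $C_T$ does not depend on the two measures. Gr\"onwall's lemma yields the continuity.
\end{proof}

\subsection{Energy estimates}

The first estimate is the classical computation of the second derivative of the energy. Its interest here is that the output weight appears to the first power, whereas a direct bound on $\|\dot u_t\|^2$ would involve its square.

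\begin{lemma}\label{lem:second}
For all $t\ge0$,
$$
\|\dot u_t\|^2\le-\tfrac12\dot D(t)+\kappa\|e_t\|\int_K(1+|a_t|)\,|\dot\theta_t|^2\,d\mu_0 .
$$
Moreover, $\int_s^\infty\|e_t\|D(t)\,dt\le L(s)^{3/2}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
We have $\dot\theta_t=-\nabla\phi_t(\theta_t)$ and $\partial_t\phi_t=\langle\dot u_t,\Phi\rangle$. Hence
$$
\frac12\frac d{dt}|\dot\theta_t|^2=-\big\langle\dot u_t,d\Phi(\theta_t)[\dot\theta_t]\big\rangle-\nabla^2\phi_t(\theta_t)[\dot\theta_t,\dot\theta_t].
$$
The integral of the first term against $\mu_0$ is $-\|\dot u_t\|^2$. By~\eqref{eq:kappa},
$$
\big|\nabla^2\phi_t[\dot\theta_t,\dot\theta_t]\big|=\big|2\dot a_t\nabla\psi_t\cdot\dot\omega_t+a_t\nabla^2\psi_t[\dot\omega_t,\dot\omega_t]\big|\le\kappa\|e_t\|(1+|a_t|)|\dot\theta_t|^2 .
$$
This proves the first claim. The second follows from $\|e_t\|D=-\frac13\frac d{dt}(2L)^{3/2}$ and $2^{3/2}<3$.
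\end{proof}

The second estimate bounds the energy by the size of $\psi_t$. It uses the evolution of the second moment, as in~\cite{Woj}. For a nonempty compact set $Z\subset M$, put
$$
\eta_Z(s):=\max_{\omega\in Z}|\psi_s(\omega)| .
$$

\begin{lemma}\label{lem:moment}
For all $T\ge0$, $B\ge1$ and $v\in\F_Z(B)$,
$$
\int_0^TL(s)\,ds\le\frac T2\|v-u^\star\|^2+B\int_0^T\eta_Z(s)\,ds+CB\sqrt{1+T}.
$$
\end{lemma}

\begin{proof}
Let $Q(s):=\frac12\int(c_s^2+a_s^2)\,d\mu_0$. By~\eqref{eq:char}, $\dot Q=-\langle e_s,u_s\rangle$. Therefore
$$
2L=\langle e_s,u_s\rangle-\langle e_s,v\rangle+\langle e_s,v-u^\star\rangle\le-\dot Q+B\big(|\bar e_s|+\eta_Z\big)+L+\tfrac12\|v-u^\star\|^2 .
$$
We integrate, using $Q(T)\ge0$, $Q(0)\le r^2/2$ and $\int_0^T|\bar e_s|\,ds\le\int_0^T\sqrt D\,ds\le\sqrt{TL(0)}$.
\end{proof}

\subsection{Motion of a single neuron}

A neuron located where $|\psi_t|$ is large may be pushed away at once, if its output weight has the unfavourable sign. In that case, however, the sign is favourable for the reversed time. The next lemma makes this precise.

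\begin{lemma}\label{lem:window}
For all $\theta\in K$ and $0<h\le t$,
$$
|\psi_t(\omega_t)|\le\frac1h\max_\pm|a_{t\pm h}-a_t|+\kappa\int_{t-h}^{t+h}\|\dot u_s\|\,ds .
$$
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:char} gives
$$
\ddot a_s=k_sa_s+\xi_s,\qquad k_s:=|\nabla\psi_s(\omega_s)|^2\ge0,\qquad\xi_s:=-\langle\dot u_s,\varphi(\omega_s)\rangle .
$$
Let $V:=\int_{t-h}^{t+h}|\xi_s|\,ds$. As $|\xi_s|\le\kappa\|\dot u_s\|$, it suffices to show that any solution of an equation of this form, with $k\ge0$, satisfies
$$
h(|\dot a_t|-V)\le\max_\pm|a_{t\pm h}-a_t| .
$$
This statement is invariant under $a\mapsto-a$. It is also invariant under the reflection $s\mapsto2t-s$, which changes the sign of $\dot a_t$ and keeps $a_t$. We may thus assume $a_t\ge0$ and $\dot a_t\ge0$, and also $\dot a_t>V$, since otherwise there is nothing to prove.

Let $s\in[t,t+h]$. If $\dot a\ge0$ on $[t,s]$, then $a\ge0$ there, and so $\dot a_s\ge\dot a_t-V>0$. Hence $\dot a$ has no first zero in $[t,t+h]$, and this lower bound holds on the whole interval. Integrating it concludes the proof.
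\end{proof}

\begin{definition}
A set $G\subset K$ \emph{visits} $Z\subset M$ up to time $T$ if, for every integer $j\in[0,T]$ and every $\omega\in Z$, there is $\theta\in G$ such that $\omega_j(\theta)=\omega$.
\end{definition}

\begin{corollary}\label{cor:window}
If $G$ visits $Z$ up to time $T$, then for every $h\ge1$,
$$
\int_0^T\eta_Z\,ds\lesssim h\Big(1+\int_0^T\|\dot u_s\|\,ds\Big)+\frac1h\sum_{j\in\N\cap[h,T-h]}\ \sup_{\theta\in G}\max_\pm|a_{j\pm h}(\theta)-a_j(\theta)| .
$$
\end{corollary}

\begin{proof}
The intervals $[j,j+1]$ with $j\in\N\cap[h,T-h]$ are contained in $[0,T]$. They cover it except for a set of measure at most $3h$, on which we use $\eta_Z\le\kappa\|e_0\|$. On $[j,j+1]$ we have $\eta_Z\le\eta_Z(j)+\kappa\int_j^{j+1}\|\dot u_s\|\,ds$. We bound $\eta_Z(j)$ by applying Lemma~\ref{lem:window} to a neuron of $G$ located at time $j$ at a maximizer of $|\psi_j|$ on $Z$. It remains to sum over $j$, each time belonging to at most $3h$ of the intervals $[j-h,j+h]$.
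\end{proof}

\subsection{Convergence under an action bound}

Let $t_n:=2^n-1$ and $\ell(s):=L(s)+(1+s)^{-1}$. For $n\ge1$, the action of $\theta\in K$ on the $n$-th time block is
$$
J_n(\theta):=\int_{t_{n-1}}^{t_n}|\dot\theta_s|^2\,ds .
$$
By~\eqref{eq:energy},
\begin{equation}\label{eq:mean}
\int_KJ_n\,d\mu_0+2^{-n}=\ell(t_{n-1})-\ell(t_n).
\end{equation}
We are interested in the neurons whose action is not much larger than this mean value:
\begin{equation}\label{eq:good}
J_n(\theta)\le\frac{2n(n+1)}{\varepsilon}\big(\ell(t_{n-1})-\ell(t_n)\big).
\end{equation}
For $t\ge0$, let $n_t$ be the smallest $n\ge1$ with $t_n\ge t$. It satisfies $n_t\le1+\log_2(1+t)$.

\begin{proposition}\label{prop:rate}
Let $\mu_0\in\Prob(K)$, $\varepsilon\in(0,1)$ and $t\ge0$. Let $G$ be the set of all $\theta\in K$ satisfying~\eqref{eq:good} for $1\le n\le n_t$. Assume that $\mu_0(K\setminus G)\le(1+t)^{-5}$ and that $G$ visits a nonempty compact set $Z$ up to time $t$. Then for all $B\ge1$ and $v\in\F_Z(B)$,
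$$
\|u_t-u^\star\|^2\le2\|v-u^\star\|^2+C\,\frac{B^3}{\varepsilon^{5/4}}\,\frac{\log^{5/2}(3+t)}{(1+t)^{1/4}} .
$$
\end{proposition}

\begin{proof}
We may assume $L(t)>\|v-u^\star\|^2$. Define
$$
\Gamma:=\varepsilon^{-1}\log^2(3+t)\ge1,\qquad N:=\max_{0\le s\le t}(1+s)^{1/4}\ell(s)\ge1 .
$$
Let $T\in[0,t]$ be a time where the maximum is attained, and $S:=1+T$. It suffices to prove that $N\lesssim B^3\Gamma^{5/4}$.

We shall use twice the following fact. If $g\ge0$ satisfies $\int_s^Tg\le Y(1+s)^{-\beta}$ for all $s\in[0,T]$, with $0\le\beta\le3/8$, then by Fubini's theorem
\begin{equation}\label{eq:weight}
\int_0^T(1+s)^{1/2}g(s)\,ds=\int_0^Tg+\frac12\int_0^T(1+s)^{-1/2}\Big(\int_s^Tg\Big)ds\le5Y S^{1/2-\beta}.
\end{equation}

\emph{Step 1: the output weights.} Let $\theta\in G$ and $s\in[0,T]$. Choose $n\le n_t$ with $s\in[t_{n-1},t_n]$, so that $1+s\le2(1+t_{n-1})$. Summing~\eqref{eq:good} over the blocks $n,\dots,n_t$ gives
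\begin{equation}\label{eq:tail}
\int_s^T|\dot\theta_{s'}|^2\,ds'\lesssim\Gamma\,\ell(t_{n-1})\lesssim\Gamma N(1+s)^{-1/4}.
\end{equation}
By the Cauchy--Schwarz inequality and~\eqref{eq:weight} with $\beta=1/4$,
\begin{equation}\label{eq:abound}
1+\max_{s\le T}|a_s|\le1+r+\big(2S^{1/2}\big)^{1/2}\Big(\int_0^T(1+s)^{1/2}|\dot\theta_s|^2ds\Big)^{1/2}\lesssim(\Gamma N)^{1/2}S^{3/8}.
\end{equation}

\emph{Step 2: the speed of the network.} In Lemma~\ref{lem:second}, we use~\eqref{eq:abound} on $G$ and~\eqref{eq:crude} on $K\setminus G$. For $s\le T$, this gives
$$
\|\dot u_s\|^2\le-\tfrac12\dot D(s)+C(\Gamma N)^{1/2}S^{3/8}\,\|e_s\|D(s)+C(1+t)^{-2}.
$$
Multiply by $(1+s)^{1/2}$ and integrate over $[0,T]$. After an integration by parts, the first term contributes at most $\frac12D(0)+\frac14L(0)\lesssim1$. The last term contributes at most $C$. For the middle term, Lemma~\ref{lem:second} gives $\int_s^T\|e\|D\le N^{3/2}(1+s)^{-3/8}$, so~\eqref{eq:weight} applies with $\beta=3/8$. Altogether,
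$$
\int_0^T(1+s)^{1/2}\|\dot u_s\|^2ds\lesssim(\Gamma N)^{1/2}S^{3/8}\,N^{3/2}S^{1/8}=\Gamma^{1/2}N^2S^{1/2}.
$$
By the Cauchy--Schwarz inequality again,
\begin{equation}\label{eq:length}
\int_0^T\|\dot u_s\|\,ds\lesssim\Gamma^{1/4}NS^{1/2}.
\end{equation}

\emph{Step 3: the potential.} Let $h\ge1$, $j\in\N\cap[h,T-h]$ and $\theta\in G$. By~\eqref{eq:tail} with $s=j-h$,
$$
|a_{j\pm h}-a_j|\lesssim(h\Gamma N)^{1/2}(1+j-h)^{-1/8}.
$$
The sum over $j$ of $(1+j-h)^{-1/8}$ is at most $\frac87S^{7/8}$. Corollary~\ref{cor:window} and~\eqref{eq:length} yield
$$
\int_0^T\eta_Z\,ds\lesssim h\,\Gamma^{1/4}NS^{1/2}+h^{-1/2}(\Gamma N)^{1/2}S^{7/8}.
$$
The two terms are equal for $h_0:=\Gamma^{1/6}N^{-1/3}S^{1/4}$. Since $N=S^{1/4}\ell(T)\lesssim S^{1/4}$, we have $1\lesssim h_0$. Hence $h:=\max(1,h_0)$ satisfies $h_0\le h\lesssim h_0$, and
\begin{equation}\label{eq:eta}
\int_0^T\eta_Z\,ds\lesssim\Gamma^{5/12}N^{2/3}S^{3/4}.
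\end{equation}

\emph{Step 4: conclusion.} For $s\le T$ we have $\|v-u^\star\|^2\le L(s)$. The first term on the right in Lemma~\ref{lem:moment} is thus at most half of the left-hand side, and can be absorbed. As $L$ is nonincreasing, \eqref{eq:eta} gives
$$
NS^{3/4}=S\,\ell(T)\le1+L(0)+\int_0^TL\,ds\lesssim B\,\Gamma^{5/12}N^{2/3}S^{3/4}.
$$
Therefore $N\lesssim B^3\Gamma^{5/4}$.
\end{proof}

\subsection{Choice of the initial measure}

Two classical tools produce initial measures to which Proposition~\ref{prop:rate} applies. The first one is a version of the surjectivity arguments of~\cite{CB,DE}, stated for several neurons at once.

\begin{lemma}\label{lem:degree}
Let $X=(S^{d-1})^k\times\R^n$ and let $H:[0,1]\times X\to X$ be continuous, with $H_0=\mathrm{id}$. Assume that the $\R^n$ components of $H_\lambda(x)$ and of $x$ differ by a bounded amount. Then $H_1$ is onto.
\end{lemma}

\begin{proof}
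The homotopy is proper and preserves each connected component of $X$. These components are orientable manifolds without boundary. The degree of a proper map, defined by its action on top-dimensional cohomology with compact supports~\cite[Section 3.3]{Hatcher}, is invariant under proper homotopies and vanishes if the map omits a point. Here it equals $1$ on each component.
\end{proof}

The map $z\mapsto\omega_s(0,0,z)$ sends $M$ to $M$ and fixes the points with $|b|=R$. We extend it by the identity to $S^{d-1}\times\R$. Lemma~\ref{lem:degree} with $H_\lambda(z)=\omega_{\lambda s}(0,0,z)$ shows that, for every initial measure,
\begin{equation}\label{eq:onto}
\{\omega_s(\theta):\theta\in\Sigma\}=M\qquad\text{for all }s\ge0 .
\end{equation}

The second tool is Nash's map~\cite{Nash}. For $p\in\Delta_l$ and $g\in\R^l$, define $\mathcal N(p,g)\in\Delta_l$ by
$$
\mathcal N(p,g)_i:=\frac{p_i+(g_i-p\cdot g)_+}{1+\sum_j(g_j-p\cdot g)_+}.
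$$
This map is continuous, and
\begin{equation}\label{eq:nash}
\mathcal N(p,g)=p\quad\Longrightarrow\quad\max_ig_i=p\cdot g .
\end{equation}
Indeed, some index $i$ has $p_i>0$ and $g_i\le p\cdot g$, and the equation for this index forces the denominator to be $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J_n(\theta;\nu)$ for the action of $\theta$ when the initial measure is $\nu$. By Proposition~\ref{prop:wp}, $J_n$ is uniformly continuous on the compact set $K\times\Prob(K)$. For each $n\ge1$, we can therefore cover $\Supp\mu_0$ by open balls $U_{n,1},\dots,U_{n,l_n}$ of $K$, centred on $\Supp\mu_0$, such that $J_n(\cdot\,;\nu)$ oscillates by at most $2^{-n}$ on each ball, for every $\nu$. All these balls have positive $\mu_0$ measure.

The product $\mathcal X:=\prod_{n\ge1}\Delta_{l_n}$ is a compact convex subset of the locally convex space $\R^\N$. For $p=(p_n)_{n\ge1}\in\mathcal X$, set
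$$
\varrho^p:=1-\varepsilon+\sum_{n\ge1}\frac{\varepsilon}{n(n+1)}\sum_{i=1}^{l_n}p_{n,i}\frac{\mathbf 1_{U_{n,i}}}{\mu_0(U_{n,i})},\qquad
g_{n,i}(p):=\frac1{\mu_0(U_{n,i})}\int_{U_{n,i}}J_n(\theta;\varrho^p\mu_0)\,d\mu_0(\theta).
$$
Then $\varrho^p\ge1-\varepsilon$ and $\int\varrho^p\,d\mu_0=1$. The series converges in $L^1(\mu_0)$ uniformly in $p$. Hence $p\mapsto\varrho^p\mu_0\in\Prob(K)$ is continuous, and so are the functions $g_{n,i}$. By the Schauder--Tychonoff theorem, the map $p\mapsto(\mathcal N(p_n,g_n(p)))_{n\ge1}$ has a fixed point $p\in\mathcal X$.

Let $\varrho:=\varrho^p$ and consider the curve issued from $\varrho\mu_0$. By~\eqref{eq:nash}, for all $\theta\in\Supp\mu_0$ and $n\ge1$,
$$
J_n(\theta)\le\max_ig_{n,i}(p)+2^{-n}=\sum_ip_{n,i}\,g_{n,i}(p)+2^{-n}\le\frac{n(n+1)}\varepsilon\int_KJ_n\,\varrho\,d\mu_0+2^{-n}.
$$
In view of~\eqref{eq:mean} for this curve, every point of $\Supp\mu_0$ satisfies~\eqref{eq:good} for every $n$. So for each $t$, the set $G$ of Proposition~\ref{prop:rate} has full measure and contains $\Sigma$. By~\eqref{eq:onto}, it visits $Z=M$. Taking the infimum over $v\in\F_M(B)$ gives~\eqref{eq:rate}. Finally, we let $t\to\infty$ and then $B\to\infty$, and use Lemma~\ref{lem:approx}~(i).
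\end{proof}

\subsection{Networks of finite width}

Finitely many neurons cannot visit all of $M$. However, they only have to visit the inner weights of one good approximation of $u^\star$, at integer times. We obtain these visits and the action bound together, from a single use of Lemma~\ref{lem:degree}. No comparison with an infinitely wide network is made, which is why no exponential factor appears.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\theta^1,\dots,\theta^{m_0}$ be the given points.

\emph{Step 1: the points to visit.} We use Maurey's sampling argument~\cite{Barron}. Choose $v_0\in\F_M(B)$ with $\|v_0-u^\star\|^2\le\A(B)^2+(1+t)^{-1/4}$. It is the mean of a random function with values of the form $0$, $\pm B$ or $\pm B\varphi(\omega)$. The average of $\lceil(1+t)^{1/4}\rceil$ independent copies has variance at most $\kappa^2B^2(1+t)^{-1/4}$. Hence there are a nonempty set $Z\subset M$ with at most $2(1+t)^{1/4}$ points and $v\in\F_Z(B)$ such that
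\begin{equation}\label{eq:maurey}
\|v-u^\star\|^2\le\A(B)^2+2\kappa^2B^2(1+t)^{-1/4}.
\end{equation}
Enumerate the set $\{0,\dots,\lfloor t\rfloor\}\times Z$ as $(j_i,\omega^i)$, for $m_0<i\le l$. Then $l\le m_0+2(1+t)^{5/4}\le3m_0(1+t)^2$, so that
\begin{equation}\label{eq:width}
m\ge4\varepsilon^{-1}l\,(1+t)^5 .
\end{equation}

\emph{Step 2: a family of initial networks.} The unknowns are $z=(z_i)_{m_0<i\le l}\in M^{l-m_0}$ and $p=(p_n)_{n\le n_t}\in(\Delta_l)^{n_t}$. Set $\theta^i:=(0,0,z_i)$ for $i>m_0$, and
$$
q_i:=\frac{1-\varepsilon}{m_0}\mathbf 1_{i\le m_0}+\sum_{n=1}^{n_t}\frac{\varepsilon}{2n(n+1)}\,p_{n,i},\qquad1\le i\le l .
$$
Note that $\sum_iq_i\le1-\varepsilon/2$. We have to round these masses to multiples of $1/m$ without losing continuity.

Call a neuron \emph{idle} if it starts at a point of the form $(0,0,w,R)$. Its trajectory is $(-\int_0^s\bar e,0,w,R)$, and the function it represents does not depend on $w$. By uniqueness, changing the direction $w$ of idle neurons in the initial measure changes neither $u_s$ nor the map $\chi_s$. Any $\theta=(c,a,w,b)\in K$ is joined to an idle point, within $K$, by the path
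$$
\gamma(\theta,y):=\big(yc,\,ya,\,w,\,yb+(1-y)R\big),\qquad0\le y\le1 .
$$
For each $i\le l$, place $\lfloor mq_i\rfloor+1$ neurons at $\theta^i$ and one neuron at $\gamma(\theta^i,mq_i-\lfloor mq_i\rfloor)$. By~\eqref{eq:width}, this uses at most $m(1-\varepsilon/2)+2l\le m$ neurons. Place the remaining ones at a fixed idle point. The empirical measure $\mu^{z,p}\in\Prob(K)$ of this network satisfies
\begin{equation}\label{eq:dominate}
\mu^{z,p}\ge\sum_{i=1}^lq_i\delta_{\theta^i}\ge(1-\varepsilon)\mu_0 .
\end{equation}
When some $mq_i$ crosses an integer, one neuron reaches $\theta^i$ and another one leaves the idle set. So if $(z',p')\to(z,p)$, every limit point of $\mu^{z',p'}$ differs from $\mu^{z,p}$ only by the directions of idle neurons. By Proposition~\ref{prop:wp} and the compactness of $\Prob(K)$, the associated flow $\chi^{z,p}$ and its time derivative depend continuously on $(z,p)$, locally uniformly in time.

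\emph{Step 3: the fixed point.} Let
$$
g_{n,i}(z,p):=J_n(\theta^i;\mu^{z,p}),\qquad F(z,p):=\big(\mathcal N(p_n,g_n(z,p))\big)_{n\le n_t}\in(\Delta_l)^{n_t}.
$$
The map $F$ is continuous by Step 2. For $(z,p)$ in $X:=(S^{d-1}\times\R)^{l-m_0}\times\R^{ln_t}$, let $(\bar z,\bar p)$ be the nearest point of $M^{l-m_0}\times(\Delta_l)^{n_t}$, which depends continuously on $(z,p)$. Define
$$
H_\lambda(z,p):=\Big(\big(\omega^{\bar z,\bar p}_{\lambda j_i}(0,0,z_i)\big)_{m_0<i\le l}\,,\ p-\lambda F(\bar z,\bar p)\Big),\qquad0\le\lambda\le1,
$$
where $\omega_s^{\bar z,\bar p}(0,0,\cdot)$ is the $\omega$ component of $\chi_s^{\bar z,\bar p}(0,0,\cdot)$, extended by the identity outside $M$. This homotopy satisfies the assumptions of Lemma~\ref{lem:degree}. Hence $H_1(z,p)=((\omega^i)_i,0)$ for some $(z,p)\in X$. Then $p=F(\bar z,\bar p)$ lies in $(\Delta_l)^{n_t}$. Each $z_i$ lies in $M$, because points outside $M$ do not move. So $(z,p)=(\bar z,\bar p)$, and for the network $\tilde\mu_0:=\mu^{z,p}$ we have
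\begin{equation}\label{eq:solved}
F(z,p)=p,\qquad\omega_{j_i}(\theta^i)=\omega^i\quad(m_0<i\le l).
\end{equation}

\emph{Step 4: conclusion.} By~\eqref{eq:solved}, \eqref{eq:nash} and~\eqref{eq:dominate}, for $n\le n_t$,
$$
\max_{i\le l}J_n(\theta^i)=\sum_ip_{n,i}J_n(\theta^i)\le\frac{2n(n+1)}\varepsilon\int_KJ_n\,d\tilde\mu_0 .
$$
By~\eqref{eq:mean}, all the $\theta^i$ belong to the set $G$ of Proposition~\ref{prop:rate}. So do the idle points, for which $|\dot\theta_s|^2=\bar e_s^{\,2}\le D(s)$. At most $l$ neurons remain, and~\eqref{eq:width} gives $\tilde\mu_0(K\setminus G)\le l/m\le(1+t)^{-5}$. By~\eqref{eq:solved}, $G$ visits $Z$ up to time $t$. Proposition~\ref{prop:rate} and~\eqref{eq:maurey} give~\eqref{eq:rate}.
\end{proof}

\subsection{Convergence from an unmodified measure}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) Integrating Lemma~\ref{lem:second} gives
$$
\int_0^t\|\dot u_s\|^2ds\le\tfrac12D(0)+\kappa\,\alpha(t)L(0)^{3/2}\lesssim\alpha(t),
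$$
so that $\int_0^t\|\dot u_s\|\,ds\lesssim(t\alpha(t))^{1/2}$. By~\eqref{eq:onto}, Corollary~\ref{cor:window} applies with $G=\Sigma\subset\Supp\mu_0$ and $Z=M$. With $h:=(t\alpha(t))^{1/4}\ge1$, it yields
$$
\int_0^t\eta_M\,ds\lesssim h\,(t\alpha(t))^{1/2}+\frac{t\alpha(t)}h\lesssim(t\alpha(t))^{3/4}.
$$
The estimate follows from Lemma~\ref{lem:moment} and $tL(t)\le\int_0^tL$. The convergence statement follows from the monotonicity of $L$ and Lemma~\ref{lem:approx}~(i).

(ii) Let $u_\infty$ be the weak limit and $\psi_\infty:=\langle u_\infty-u^\star,\varphi(\cdot)\rangle$, which is a $C^\infty$ function. The functions $\psi_s$ are bounded in $C^2(M)$ and converge pointwise to $\psi_\infty$, hence they converge in $C^1(M)$. We show that $\psi_\infty=0$ by the escape argument of~\cite{CB,DE}, completed by a backward argument that determines the sign of the output weight.

Suppose that $\psi_\infty$ takes a negative value. The case of a positive value is the same after changing $(a,\psi)$ into $(-a,-\psi)$. By Sard's theorem, $\psi_\infty$ has a regular value $-\lambda\in(\min\psi_\infty,0)$. The set $U:=\{\psi_\infty<-\lambda\}$ is open and nonempty, and its closure does not meet $\{|b|=R\}$. There is $s_0$ such that, for $s\ge s_0$,
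$$
\psi_s\le-\lambda/2\ \text{ on }\overline U,\qquad\nabla\psi_s\cdot\nabla\psi_\infty>0\ \text{ on }\partial U .
$$
By~\eqref{eq:char}, for $s\ge s_0$ we have $\dot a_s\ge\lambda/2$ when $\omega_s\in\overline U$, and $\frac d{ds}\psi_\infty(\omega_s)$ has the sign of $-a_s$ when $\omega_s\in\partial U$.

Let $s_1:=s_0+2\alpha(s_0)/\lambda$. By~\eqref{eq:onto}, some $\theta\in\Sigma$ satisfies $\omega_{s_1}\in U$. We claim that $a_{s_1}>0$. Assume the contrary. If $s\in[s_0,s_1)$ were the last time at which $\omega_s\notin U$, then $\omega_s\in\partial U$ and $a_s<0$. The function $\psi_\infty(\omega_\cdot)$ would have a positive derivative at $s$, which is incompatible with entering $U$. So $\omega_s\in U$ on $[s_0,s_1]$, and $a_{s_0}\le-\lambda(s_1-s_0)/2=-\alpha(s_0)$. This contradicts the definition of $\alpha$ and proves the claim.

The set $O:=\{\theta\in K:\omega_{s_1}(\theta)\in U,\ a_{s_1}(\theta)>0\}$ is thus open in $K$ and meets $\Supp\mu_0$, so $\mu_0(O)>0$. A neuron of $O$ cannot leave $U$ after time $s_1$. Indeed, at a first exit time its weight $a$ would be positive, and $\psi_\infty(\omega_\cdot)$ would have a negative derivative. Hence $D(s)\ge\mu_0(O)\lambda^2/4$ for all $s\ge s_1$, which contradicts $\int_0^\infty D\le L(0)$.

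Therefore $\psi_\infty=0$, that is, $\eta_M(s)\to0$. Dividing the inequality of Lemma~\ref{lem:moment} by $T$ and letting $T\to\infty$, we get $\lim L\le\frac12\A(B)^2$ for every $B\ge1$. Lemma~\ref{lem:approx}~(i) concludes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the scheme of Dus and Ehrlacher, every admissible initial measure is arbitrarily close in total variation to one from which training provably solves the Poisson equation. This holds for all $L^2$ sources and on Lipschitz domains, with a rate whose exponent does not depend on the dimension. For Barron sources on the cube, the time and the width are polynomial in the dimension, in the inverse accuracy and in the inverse size of the modification.

Some questions are not settled here. The modification depends on the source, and the fixed point theorems give no efficient way to compute it. Theorems~\ref{thm:main} and~\ref{thm:finite} are therefore statements about the training dynamics, and they do not provide a new algorithm. We have not proved that $u_t\to u^\star$ for \emph{every} measure satisfying Hypothesis~\ref{hyp}. By Theorem~\ref{thm:all}, a failure would require both that $u_t$ has no weak limit and that $\alpha(t)$ grows at least like $t^{1/3}$. We do not claim that the exponents in the rate and in the width are optimal. Finally, time is continuous and the integrals over $\Omega$ are exact throughout, so the effect of time stepping and of sampling remains to be analysed.

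\end{document}
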